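# Optimality of the Mean–Covariance Bound among Polynomial-Size Semidefinite Models of Nearly Gaussian Uncertainty

Claude

*Autonomous unpublished manuscript*

**Abstract.** The mean–covariance model of Delage and Ye turns distributionally robust problems with convex piecewise linear costs into small semidefinite programs. Its bounds can be very conservative, and one would like to sharpen them with information about the shape of the distribution. We prove an unconditional limit on such improvements. Suppose that the mean and covariance of a random vector in $\mathbb R^m$ are known, and that any fixed number of moments of every standardized projection are Gaussian up to a fixed positive tolerance. Consider any valid bound on expected costs that has semidefinite formulations of polynomial size, jointly in the cost coefficients. For each fixed convex piecewise linear loss, this bound improves on the mean–covariance bound by a fixed margin in at most a fraction $\exp(-c(\ln m)^{4/3})$ of all directions, once $m$ is large. As a consequence, for a known mean, the variance constraint is the only convex dispersion constraint of polynomial growth that can be imposed in all directions while keeping a semidefinite formulation of polynomial size.

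*Subject classifications:* Programming: stochastic, semidefinite. Analysis of algorithms: lower bounds.
*Area of review:* Optimization.

## 1. Introduction

A decision maker who faces a cost $h(x,\xi)$ rarely knows the distribution $F$ of the parameters $\xi\in\mathbb R^m$. Following Scarf (1958), she may collect the plausible distributions in a set $\mathcal D$ and solve

$$\text{(DRSP)}\qquad \operatorname*{minimize}_{x\in\mathcal X}\ \ \sup_{F\in\mathcal D}\ \mathbb E_F[h(x,\xi)].$$

Delage and Ye (2010) proposed a set that constrains the mean and the second moment matrix. With unrestricted support, and after an affine change of variables, it reads

$$\mathcal D_1^m(\gamma_1,\gamma_2)=\big\{F:\ \|\mathbb E[\xi]\|^2\le\gamma_1,\ \ \mathbb E[\xi\xi^{\mathsf T}]\preceq\gamma_2 I\big\}.$$

When the cost is a maximum of $K$ affine functions of $\xi$, the worst case expectation over this set is the value of a semidefinite program of size $O(Km)$. The coefficients of the $K$ pieces enter that program linearly, so they can be optimized along with its other variables.

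The price is conservatism. Let $\xi$ have mean zero and identity covariance, and consider the excess loss $(v^{\mathsf T}\xi-3)^+$ of a portfolio $v$ of unit norm. The mean–covariance bound on its expectation is about $0.081$. If every such portfolio has fourth moment at most $3.01$, the expectation is below $0.012$. For a Gaussian vector it is about $0.0004$. Gaps of this kind have motivated richer sets, such as those of Wiesemann et al. (2014) and the sets of Chen et al. (2019), which impose a constraint in every direction. We ask how much of the gap can be closed without losing the small semidefinite program.

Several obstacles are known. Bertsimas and Popescu (2005) showed that tight bounds from four moments are NP-hard to compute. Approximating the largest fourth moment of a projection is hard under complexity hypotheses (Barak et al. 2012, building on Harrow and Montanaro 2013). Hopkins and Li (2019) showed, under the small-set expansion hypothesis, that it is hard to tell many bounded moments from one very large moment. Unconditionally, Diakonikolas et al. (2024) bounded the ability of the sum-of-squares hierarchy to rule out a non-Gaussian direction. For arbitrary semidefinite programs, Scheiderer (2018) excluded exact representations of most cones of nonnegative polynomials, and Lee et al. (2015) proved the first superpolynomial size bounds for explicit polytopes. Harrow et al. (2019) carried such size bounds over to separable quantum states, at an accuracy that is inverse polynomial in the dimension. To our knowledge, no earlier result identifies the best bound that an arbitrary small semidefinite model can extract from shape information.

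This paper makes two contributions. The first, prepared in Section 2 and proved in Section 3, is that for nearly Gaussian distributions with known mean and covariance, this best bound is asymptotically that of Delage and Ye in almost every direction. A valid formulation of size $s$, for a suitable polynomial number of pieces, gains a fixed margin in at most a fraction $s\exp(-c(\ln m)^{4/3})$ of the directions. In the example above, a polynomial-size model must report more than $0.08$ for almost every portfolio when $m$ is large. No complexity hypothesis or symmetry of the model is assumed. The second contribution, in Section 4, is a characterization. Among sets that bound convex dispersion measures of polynomial growth in all directions, with either a known mean or symmetric measures, only the sets $\mathcal D_1^m$ have formulations of polynomial size.

## 2. Semidefinite Bounds for Nearly Gaussian Distributions

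Throughout, $g$ is a standard normal variable. A random vector is *isotropic* if it has mean zero and identity covariance. A *frame* is a matrix $V\in\mathbb R^{m\times r}$ with $V^{\mathsf T}V=I$. Fractions of frames refer to the rotation invariant probability measure.

### 2.1. Shape Information and Safe Bounds

We grant the decision maker very precise information about shape. This only strengthens a lower bound.

**Definition 1.** For an integer $p\ge3$ and $\epsilon\ge0$, let $\mathcal N_m(p,\epsilon)$ be the set of isotropic distributions on $\mathbb R^m$ such that

$$\big|\mathbb E[(v^{\mathsf T}\xi)^q]-\mathbb E[g^q]\big|\le\epsilon\qquad\text{for all }\|v\|=1\text{ and }q=3,\dots,p.$$

The next lemma is the classical method of moments.

**Lemma 1.** *Let $\Phi$ consist either of one function of polynomial growth with finitely many discontinuities, or of convex functions that share a bound $0\le\phi(z)\le A(1+|z|^q)$. For every $\tau>0$ there are $p$ and $\epsilon>0$ such that*

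$$\sup_{\phi\in\Phi}|\mathbb E[\phi(z)]-\mathbb E[\phi(g)]|\le\tau$$

*whenever the first $p$ moments of $z$ are within $\epsilon$ of those of $g$.*

*Proof:* Otherwise there are counterexamples $z_n$ all of whose moments converge to those of $g$. They converge to $g$ in distribution, and all their powers are uniformly integrable. On a suitable probability space, $z_n\to g$ almost surely and in $L^{q'}$ for every finite $q'$. This is a contradiction in the first case. In the second, convexity gives $|\phi(z)-\phi(g)|\le A'(1+|z|^q+|g|^q)|z-g|$ with $A'$ independent of $\phi$, and again we have a contradiction. □

The same argument shows that if a set only requires each projection to lie within a fixed positive Kolmogorov or Wasserstein distance of $g$, then it contains $\mathcal N_m(p,\epsilon)$ for some $p$ and $\epsilon>0$ independent of $m$.

For a list of coefficients $w=(c_k,b_k)_{k=1}^K$, with repetitions allowed, write $h_w(\xi)=\max_k\,(c_k^{\mathsf T}\xi+b_k)$.

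**Definition 2.** A *bound* $U$ assigns a value $U(h)\in(-\infty,\infty]$ to each convex piecewise linear function $h$ on $\mathbb R^m$. It is *safe* for $\mathcal D$ if $U(h)\ge\mathbb E_F[h(\xi)]$ for all such $h$ and all $F\in\mathcal D$. It has a *formulation of size $s\ge1$ for $K$ pieces* if, for every list $w$ of length $K$,

$$U(h_w)=\inf\{t:(w,t)\in\mathcal E\},\qquad \mathcal E=\{(w,t):\exists z,\ \mathcal A(w,t,z)\succeq0,\ \mathcal B(w,t,z)=0\},\tag{1}$$

where $\mathcal A$ and $\mathcal B$ are affine maps and $\mathcal A$ takes values in the symmetric $s\times s$ matrices. A family of sets $(\mathcal D^m)_{m\ge1}$ of distributions with finite means is *semidefinite tractable* if its worst case expectations have formulations of size polynomial in $m$ and $K$.

This covers exact reformulations and conservative approximations alike. The maps $\mathcal A$ and $\mathcal B$ may have arbitrary real coefficients.

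By Lemma 1 of Delage and Ye (2010), the worst case expectation of $h_w$ over $\mathcal D_1^m(\gamma_1,\gamma_2)$ equals

$$\inf_{Q,q,q_0}\left\{q_0+\gamma_2\operatorname{tr}Q+\sqrt{\gamma_1}\,\|q\|\ :\ \begin{bmatrix}Q&(q-c_k)/2\\(q-c_k)^{\mathsf T}/2&q_0-b_k\end{bmatrix}\succeq0\ \ \forall k\right\}.\tag{2}$$

This is a formulation of size $(K+1)(m+1)$. Our benchmark for a convex loss $\ell:\mathbb R^r\to\mathbb R$ is

$$\Psi(\ell)=\sup_{F\in\mathcal D_1^r(0,1)}\mathbb E_F[\ell].$$

For every frame $V$, this is also the worst case expectation of $\ell(V^{\mathsf T}\xi)$ over $\mathcal D_1^m(0,1)$. Indeed, $V^{\mathsf T}$ and $V$ map each of the two sets into the other.

### 2.2. Tools for Bounding the Size of a Formulation

The *psd rank* of a nonnegative matrix $M$ is the least $s$ such that $M_{ij}=\operatorname{tr}(A_iB_j)$ for positive semidefinite $s\times s$ matrices $A_i,B_j$. Block diagonal factors show that psd rank is subadditive, both under sums of matrices and under partitions of the rows. Its connection with formulations is due to Gouveia et al. (2013) and Fiorini et al. (2015). The appendix proves the version that we use.

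**Lemma 2.** *Let $\mathcal E$ be as in (1). If the points $e_i$ belong to $\mathcal E$ and the affine functions $\lambda_j$ are nonnegative on $\mathcal E$, then the matrix $(\lambda_j(e_i))$ has psd rank at most $s+1$.*

Expectations of functions on $\{0,1\}^\nu$ refer to the uniform distribution. A *pseudo-density of degree $d$* is a function $D:\{0,1\}^\nu\to\mathbb R$ with $\mathbb E[D]=1$ and $\mathbb E[Dq^2]\ge0$ for every polynomial $q$ of degree at most $d/2$.

**Theorem 1.** (Lee et al. 2015, Theorem 3.8) *There is a universal $c_0>0$ with the following property. Let $\varphi:\{0,1\}^\nu\to[0,1]$, and let $D$ be a pseudo-density of degree $d$ with $\mathbb E[D\varphi]<-\tau$, where $\tau\in(0,1]$. For $n\ge2\nu$, the matrix $(\varphi(y_S))$, indexed by the $\nu$-subsets $S$ of $\{1,\dots,n\}$ and by $y\in\{0,1\}^n$, has psd rank at least*

$$\left(\frac{c_0\,\tau\,n}{d\,\nu^2\|D\|_\infty\ln n}\right)^{d/4}\left(\frac{\tau}{\|D\|_\infty}\right)^{3/2}\sqrt{\mathbb E[\varphi]}.$$

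We will combine this with a standard system of constraints that is far from satisfiable but appears satisfiable to a pseudo-density.

**Lemma 3.** *For every $\delta\in(0,1)$ there are positive integers $b,\Delta$ and a constant $c_1>0$ such that the following holds for all large $\nu$, with $N=\Delta\nu$. There are constraints $P_1,\dots,P_N:\{0,1\}^\nu\to\{0,1\}$, each involving at most $3b$ variables, such that:*

1. *no assignment satisfies more than $\delta N$ of them;*
2. *some pseudo-density $D$ of even degree $d\in[c_1\nu,\nu]$ has $\|D\|_\infty\le2^\nu$ and $\mathbb E[D\prod_{i\in I}P_i]=1$ whenever $3b|I|\le d/2$.*

*Proof:* Take $2^{-b}\le\delta/2$ and $\Delta\ge4/\delta^2$. Draw $bN$ independent random parity equations, each on three variables and with a uniform right-hand side. Divide them into $N$ groups of size $b$, and let $P_i$ indicate that all equations of group $i$ hold. For a fixed assignment, the $P_i$ are independent with mean $2^{-b}$. By Hoeffding's inequality, property 1 fails with probability at most $2^\nu e^{-2\nu}$.

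Let $\sigma_e$ equal $1$ when equation $e$ holds and $-1$ otherwise. Grigoriev (2001) and Schoenebeck (2008) proved that, for a fixed ratio of equations to variables and with probability tending to one, there is a pseudo-density $D$ of degree linear in $\nu$ with $\mathbb E[D\sigma_e]=1$ for all $e$. We may take its degree $d$ to be even and at most $\nu$, and discard its Fourier coefficients above degree $d$.

The Cauchy–Schwarz inequality for the form $(q,q')\mapsto\mathbb E[Dqq']$ bounds each remaining Fourier coefficient by one in absolute value. Hence $\|D\|_\infty\le2^\nu$. Since $\mathbb E[D(1-\sigma_e)^2]=0$, it also gives $\mathbb E[D(1-\sigma_e)q]=0$ when $\deg q\le d/2$. The factors $(1+\sigma_e)/2$ of $\prod_{i\in I}P_i$ can therefore be removed one at a time, which proves property 2. □

## 3. A Lower Bound for Safe Formulations

We attach to every graph an isotropic random vector, which is nearly Gaussian if the graph has no large clique. A much larger clique would instead give the vector a projection whose expected loss almost reaches $\Psi(\ell)$. A bound that improves on $\Psi(\ell)$ thus certifies that such cliques are absent, and Theorem 1 will show that this requires a large formulation.

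### 3.1. Nearly Gaussian Vectors from Graphs

Let $W$ be a finite set and let $a,J$ be positive integers. Let $\mathcal I$ be the collection of subsets of $W$ with size in $\{a,2a,\dots,Ja\}$. We assume $|\mathcal I|\le m$ and identify $\mathcal I$ with some of the coordinates of $\mathbb R^m$.

The *base variables* are independent standard normal variables: one variable $g_A$ for each $a$-subset $A$ of $W$, and further variables $g'_1,\dots,g'_m$. There are at most $2m$ of them. A set $T$ of size $ja$ has $M_j=(ja)!/(a!)^j$ ordered partitions $(A_1,\dots,A_j)$ into $a$-subsets. Summing over these, put

$$\zeta_T=\frac1{\sqrt{j!\,M_j}}\sum_{(A_1,\dots,A_j)}g_{A_1}\cdots g_{A_j}.$$

For $\chi\in\{0,1\}^{\mathcal I}$, define $\xi^\chi\in\mathbb R^m$ by

$$\xi^\chi_T=\chi_T\,\zeta_T+(1-\chi_T)\,g'_T\quad(T\in\mathcal I),\qquad \xi^\chi_i=g'_i\quad(i\notin\mathcal I).\tag{3}$$

Distinct multilinear monomials are orthonormal, so every $\xi^\chi$ is isotropic. For a graph $\Gamma$ on $W$, let $\chi(\Gamma)$ indicate which members of $\mathcal I$ are cliques.

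We will take $a$ to be a large multiple of the square root of the clique number. This birthday scale is borrowed from Aaronson et al. (2009) and Harrow and Montanaro (2013). The next lemma is the main estimate. Its first step adapts the symmetrization of Motzkin and Straus (1965). Its second uses unions of random sets in the manner of Alon and Frankl (1985), and reflects the square-root threshold for disjointness found by Babai et al. (1986).

**Lemma 4.** *Let $u,\kappa$ be positive integers and $a=\kappa u$. Suppose that $\Gamma$ has no clique with more than $u^2$ vertices. Let $a_1,a_2\ge a$, and let $\psi$ be a vector of norm at most one indexed by the cliques of size $a_1+a_2$. For $|A|=a_1$ and $|B|=a_2$, set*

$$Q(A,B)=\binom{a_1+a_2}{a_1}^{-1/2}\psi_{A\cup B}$$

*if $A$ and $B$ are disjoint and their union is a clique, and set $Q(A,B)=0$ otherwise. Then the operator norm of $Q$ is at most $3\cdot2^{-\kappa/4}$.*

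*Proof:* Write $\Theta=\binom{a_1+a_2}{a_1}\ge2^a$. By the Cauchy–Schwarz inequality,

$$(X^{\mathsf T}QY)^2\le\Lambda(X,Y):=\frac1\Theta\sum_T\Big(\sum_{A\subset T,\ |A|=a_1}X_AY_{T\setminus A}\Big)^2,$$

where $T$ runs over the cliques of size $a_1+a_2$. It suffices to bound the maximum of $\sqrt\Lambda$ subject to $\|X\|^2+\|Y\|^2\le2$. We may assume that this maximum is positive. By homogeneity, every maximizer then has $\|X\|=\|Y\|=1$.

*Step 1: reduction to one clique.* Some maximizer is nonnegative and supported on cliques. Call a vertex *used* if it belongs to a set in the support of $X$ or $Y$, and choose such a maximizer with the fewest used vertices.

Suppose that two used vertices are not adjacent. In both $X$ and $Y$, multiply the entries whose sets contain the first vertex by $\sqrt\lambda$, and those whose sets contain the second by $\sqrt{\lambda'}$. No clique contains both vertices. If $T$ contains one of them, then exactly one factor of each product $X_AY_{T\setminus A}$ is rescaled. Hence both $\Lambda$ and $\|X\|^2+\|Y\|^2$ are affine in $(\lambda,\lambda')$.

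The nonnegative pairs that preserve $\|X\|^2+\|Y\|^2$ form a segment through $(1,1)$. At one of its endpoints $\Lambda$ is no smaller and fewer vertices are used, a contradiction. The used vertices therefore form a clique $C$, and $|C|\le u^2$.

*Step 2: the bound on one clique.* Choose a nonnegative unit vector $\psi$, supported on subsets of $C$, that gives equality in the Cauchy–Schwarz inequality. Then

$$\sqrt\Lambda=\sum_{A,B}\sqrt{P(A,B)P'(A,B)}.$$

Here $P(A,B)=\psi_{A\cup B}^2/\Theta$ is a distribution on disjoint pairs, and $P'(A,B)=X_A^2Y_B^2$ is a product distribution. Let $G$ be the set of pairs with $P>2^{-a/2}P'$. All pairs in $G$ are disjoint. Splitting the sum according to $G$ gives

$$\sqrt\Lambda\le2^{-a/4}+\sqrt{P'(G)}.\tag{4}$$

For $Z\subseteq C$, let $G_Z$ consist of the pairs in $G$ with $A\subseteq Z$ and $B\cap Z=\emptyset$. Such a pair is determined by its union, so $P(G_Z)\le1/\Theta\le2^{-a}$. It follows that $P'(G_Z)\le2^{-a/2}$.

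Draw $u$ independent pairs $(A_i,B_i)$ from $P'$. Since $P'$ is a product distribution, two applications of Jensen's inequality show that all $u^2$ pairs $(A_i,B_j)$ lie in $G$ with probability at least $P'(G)^{u^2}$. When this happens, every $(A_i,B_i)$ lies in $G_Z$ for $Z=\bigcup_iA_i$. A union bound over $Z$ yields

$$P'(G)^{u^2}\le2^{u^2}\,2^{-au/2}.$$

Thus $P'(G)\le2^{1-\kappa/2}$, and (4) completes the proof. □

Estimates of this kind force a Gaussian polynomial to be almost normal, as in the theorem of Nualart and Peccati (2005). We give a direct argument.

**Proposition 1.** *Given $p$, $\epsilon>0$ and $J$, there is an integer $\kappa\ge2$ with the following property. If $a=\kappa u$ and $\Gamma$ has no clique with more than $u^2$ vertices, then the distribution of $\xi^{\chi(\Gamma)}$ lies in $\mathcal N_m(p,\epsilon)$.*

*Proof:* Fix a unit vector $v$ and write $v^{\mathsf T}\xi^{\chi(\Gamma)}=X_1+\dots+X_J$. Here $X_1$ is a linear form in the base variables, whose coefficient vector $\mathsf T_1$ has norm at most one. For $j\ge2$,

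$$X_j=\frac1{\sqrt{j!}}\sum_{A_1,\dots,A_j}\mathsf T_j(A_1,\dots,A_j)\,g_{A_1}\cdots g_{A_j},$$

where the entry of $\mathsf T_j$ is $v_T/\sqrt{M_j}$ if the $A_i$ partition a clique $T$, and zero otherwise. The tensor $\mathsf T_j$ is symmetric, vanishes when two indices coincide, and has Euclidean norm at most one.

For $0<i<j$, view $\mathsf T_j$ as a matrix with $i$ row indices and $j-i$ column indices. Apart from zero rows and columns, its entries depend only on the union of the row indices and the union of the column indices. These unions are repeated $M_i$ and $M_{j-i}$ times. Since $M_iM_{j-i}/M_j=\binom{ja}{ia}^{-1}$, the matrix has the same operator norm as a matrix $Q$ of Lemma 4. This norm is at most $3\cdot2^{-\kappa/4}$.

We now use the diagram formula for cumulants (Peccati and Taqqu 2011, Chapter 7). Take $q$ nodes, and give node $i$ one leg for each index of $\mathsf T_{j_i}$. The joint cumulant of $X_{j_1},\dots,X_{j_q}$ is $\prod_i(j_i!)^{-1/2}$ times a sum of full contractions of these tensors. The sum has one term for each perfect matching of the legs that joins no node to itself and connects all the nodes.

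If $q\ge3$, some node of a connected diagram has two distinct neighbors. Order the nodes so that it comes between them. Regard each tensor as a linear map from its legs matched with earlier nodes to its legs matched with later nodes. The contraction is the composition of these maps, each tensored with an identity. All of them have norm at most one, and the chosen one has norm at most $3\cdot2^{-\kappa/4}$.

The cumulants of $v^{\mathsf T}\xi^{\chi(\Gamma)}$ of orders $3,\dots,p$ are therefore at most $C(p,J)\,2^{-\kappa/4}$ in absolute value. The first two are $0$ and $1$. Moments are polynomials in the cumulants, so a large enough $\kappa$ gives the claim. □

### 3.2. A Common Finite Set of Scenarios

To use a formulation with polynomially many pieces, we replace the Gaussian base variables by polynomially many scenarios. Each scenario will be assigned one piece of the loss.

For $R\subseteq W$ with $N=|R|\ge Ja$, let $\bar\chi_j(R)$ be the average of $\chi_T$ over the $ja$-subsets $T$ of $R$. Let

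$$\rho_j=\binom N{ja}M_j\Big/\binom Na^{j}.$$

This is the probability that $j$ independent uniform $a$-subsets of $R$ are pairwise disjoint. A union bound gives

$$0\le1-\sqrt{\rho_j}\le J^2a^2/N.\tag{5}$$

**Proposition 2.** *Fix $p\ge3$, $\eta>0$ and a convex piecewise linear $\ell:\mathbb R^r\to\mathbb R$. There are integers $J,L$ and reals $\theta_0,\dots,\theta_J$ with $\sum_{j=0}^J\theta_j\ge\Psi(\ell)-\eta/8$ such that the following holds for all $W,a,m$ as above. The base variables have a distribution, supported on at most $(2m+1)^L$ scenarios and with expectation $\tilde{\mathbb E}$, such that:*

1. *the moments of each $\xi^\chi$ up to order $p$ are the same as for Gaussian base variables;*
2. *for each $R\subseteq W$ with $|R|\ge Ja$, there are a frame $V_R$ and a scenario-dependent piece $z\mapsto\alpha_R^{\mathsf T}z+\beta_R$ of $\ell$ for which*

$$\tilde{\mathbb E}\big[\alpha_R^{\mathsf T}V_R^{\mathsf T}\xi^\chi+\beta_R\big]=\theta_0+\sum_{j=1}^J\theta_j\sqrt{\rho_j}\,\bar\chi_j(R)+e_R(\chi),\tag{6}$$

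*where $e_R$ is affine and $|e_R|\le\eta/8$ on all of $\{0,1\}^{\mathcal I}$.*

*Proof:* Let $H_j$ be the orthonormal Hermite polynomials. Take a distribution in $\mathcal D_1^r(0,1)$ that nearly attains $\Psi(\ell)$. Adding independent centered Gaussian noise makes it isotropic and, by Jensen's inequality, does not lower the expected loss. The result is the law of a square integrable function of $g$. Truncate the Hermite expansion of this function and normalize its covariance. Since $\ell$ is Lipschitz, we obtain

$$f=\sum_{j=1}^Jf_jH_j,\qquad f_j\in\mathbb R^r,\qquad\sum_{j=1}^Jf_jf_j^{\mathsf T}=I,\qquad\mathbb E[\ell(f(g))]\ge\Psi(\ell)-\eta/8.$$

For $z\in\mathbb R$, let $(\alpha(z),\beta(z))$ be the first piece of $\ell$ that is active at $f(z)$. As $f$ is a polynomial, $\alpha$ and $\beta$ are step functions with finitely many discontinuities. Put

$$\hat\alpha_j=\mathbb E[\alpha(g)H_j(g)],\qquad\theta_0=\mathbb E[\beta(g)],\qquad\theta_j=\hat\alpha_j^{\mathsf T}f_j\quad(1\le j\le J).$$

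Then $\sum_{j=0}^J\theta_j=\mathbb E[\ell(f(g))]$, as required.

Let $\tau=\eta/(8+8\sqrt r)$. Choose a Hermite truncation $\alpha^\circ$ of $\alpha$, at some order $L_0\ge J$, with $\mathbb E\|\alpha(g)-\alpha^\circ(g)\|^2<\tau^2$. By Lemma 1, there is an $L\ge\max\{pJ,L_0+J\}$ such that every variable $z$ whose first $L$ moments are those of $g$ satisfies

$$\mathbb E\|\alpha(z)-\alpha^\circ(z)\|^2\le\tau^2,\qquad|\mathbb E[\beta(z)]-\theta_0|\le\tau.\tag{7}$$

None of these choices depends on $W$, $a$ or $m$.

By Tchakaloff's theorem (see Bayer and Teichmann 2006), the moments of the base variables up to degree $L$ are matched by a distribution with no more atoms than there are monomials of degree at most $L$. This number is at most $(2m+1)^L$. Property 1 follows from $L\ge pJ$.

Given $R$, let $v_j$ be the unit vector with equal positive entries on the $ja$-subsets of $R$ and zeros elsewhere. Set

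$$V_R=\sum_{j=1}^Jv_jf_j^{\mathsf T},\qquad z_R=\binom Na^{-1/2}\sum_{A\subseteq R,\ |A|=a}g_A,\qquad(\alpha_R,\beta_R)=(\alpha(z_R),\beta(z_R)).$$

The $v_j$ are orthonormal, so $V_R$ is a frame. For distinct $a$-subsets $A_1,\dots,A_j$ of $R$, Gaussian integration by parts gives

$$\mathbb E[\alpha^\circ(z_R)\,g_{A_1}\cdots g_{A_j}]=\sqrt{j!}\,\binom Na^{-j/2}\hat\alpha_j.$$

Hence, for $T\subseteq R$ of size $ja$,

$$\mathbb E[\alpha^\circ(z_R)\,\zeta_T]=\sqrt{\rho_j}\,\binom N{ja}^{-1/2}\hat\alpha_j,\qquad\mathbb E[\alpha^\circ(z_R)\,g'_T]=0.$$

The integrands have degree at most $L$, so these identities also hold for $\tilde{\mathbb E}$. This proves (6) with

$$e_R(\chi)=\tilde{\mathbb E}[\beta(z_R)]-\theta_0+\tilde{\mathbb E}\big[(\alpha(z_R)-\alpha^\circ(z_R))^{\mathsf T}V_R^{\mathsf T}\xi^\chi\big].$$

This function is affine by (3). For every $\chi$ we have $\tilde{\mathbb E}\|V_R^{\mathsf T}\xi^\chi\|^2=r$. The Cauchy–Schwarz inequality and (7) then give $|e_R(\chi)|\le\tau+\tau\sqrt r=\eta/8$. □

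### 3.3. The Fraction of Directions That Can Be Improved

We can now prove the main result. In the applications of Theorem 1 by Lee et al. (2015), the subset $S$ describes an instance and the string $y$ describes a solution. We exchange these roles: $y$ selects a distribution, and $S$ selects a cost. This keeps the dimension $m$ small in comparison with the psd rank while the margin $\eta$ stays constant.

**Theorem 2.** *Fix $p\ge3$, $\epsilon>0$, $\eta>0$ and a convex piecewise linear $\ell:\mathbb R^r\to\mathbb R$. There are positive constants $c,C,m_0$ such that the following holds for all $m\ge m_0$. Let $U$ be safe for $\mathcal N_m(p,\epsilon)$ and have a formulation of size $s$ for some number $K\ge m^C$ of pieces. Then the fraction of frames $V\in\mathbb R^{m\times r}$ with*

$$U\big(\ell(V^{\mathsf T}\,\cdot\,)\big)\le\Psi(\ell)-\eta\tag{8}$$

*is at most $s\exp\big(-c(\ln m)^{4/3}\big)$.*

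*Proof:* The frames that satisfy (8) form a semialgebraic set. Let $\mu$ be its measure, and assume $\mu>0$.

*Step 1: parameters.* Take $J,L,\theta_j$ from Proposition 2 and $\kappa$ from Proposition 1, and put $C=L+1$. Choose $\delta\in(0,1)$ with

$$4J^2\kappa^2\delta\sum_{j=1}^J|\theta_j|\le\eta/8.$$

For a large integer $\nu$, to be fixed in Step 2, take $P_1,\dots,P_N$ and $D$ from Lemma 3. Set

$$u=\lceil\sqrt{\delta N}\rceil,\qquad a=\kappa u,\qquad n=8^\nu.$$

For large $\nu$ we have $a^2\le4\kappa^2\delta N$, $Ja\le N$ and $3bJa\le d/2$. By (5),

$$\theta_0+\sum_{j=1}^J\theta_j\sqrt{\rho_j}\ \ge\ \Psi(\ell)-\eta/4.\tag{9}$$

*Step 2: the graphs.* We use a version of the constraint graph of Feige et al. (1996), which Tulsiani (2009) applied to sum-of-squares bounds. Let $W$ consist of the pairs $(i,\sigma)$, where $i\le N$ and $\sigma$ maps the variables of $P_i$ to $\{1,\dots,n\}$. Since $|W|\le Nn^{3b}$ and $a=O(\sqrt\nu)$,

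$$|\mathcal I|\le J|W|^{Ja}\le\exp(C_1\nu^{3/2})$$

for a constant $C_1$. We take $\nu=\lfloor(\ln m/C_1)^{2/3}\rfloor$, so that $|\mathcal I|\le m$.

Given $y\in\{0,1\}^n$, call $(i,\sigma)$ *active* if $P_i$ holds when each of its variables $l$ receives the value $y_{\sigma(l)}$. In the graph $\Gamma_y$, two vertices are adjacent if both are active, they belong to different constraints, and their maps agree on shared variables. A clique with at least two vertices yields an assignment that satisfies all its constraints. Hence $\Gamma_y$ has no clique with more than $u^2$ vertices.

Write $\xi^y=\xi^{\chi(\Gamma_y)}$. By Propositions 1 and 2, the distribution of $\xi^y$ under $\tilde{\mathbb E}$ lies in $\mathcal N_m(p,\epsilon)$. So does that of $O\xi^y$ for every orthogonal matrix $O$.

For $S=\{s_1<\dots<s_\nu\}$, let $R_S$ consist of the $N$ vertices whose maps are restrictions of $l\mapsto s_l$. A subset of $R_S$ with at least two elements is a clique of $\Gamma_y$ exactly when $y_S$ satisfies its constraints. For $\chi=\chi(\Gamma_y)$ we therefore have

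$$\bar\chi_j(R_S)=\pi_j(y_S),\qquad\text{where}\quad\pi_j=\binom N{ja}^{-1}\sum_{|I|=ja}\ \prod_{i\in I}P_i.$$

Define a function on $\{0,1\}^\nu$ by

$$\varphi=\Psi(\ell)-\frac\eta2-\theta_0-\sum_{j=1}^J\theta_j\sqrt{\rho_j}\,\pi_j.$$

Lemma 3 gives $\mathbb E[D\pi_j]=1$. By (9),

$$\mathbb E[D\varphi]\le-\eta/4.\tag{10}$$

*Step 3: a factorization.* Fix an orthogonal matrix $O$. Say that $O$ *covers* $S$ if the frame $V=OV_{R_S}$ satisfies (8). For each covered $S$, form a list $w_S$ of $K$ pieces as follows. In the position of scenario $\omega$, place $(V\alpha_{R_S}(\omega),\beta_{R_S}(\omega))$. Fill the remaining positions with all the pieces of $\ell(V^{\mathsf T}\cdot)$, repeated as necessary. There is room for this when $m$ is large.

Then $h_{w_S}=\ell(V^{\mathsf T}\cdot)$. By (8), there is a $t_S\le\Psi(\ell)-7\eta/8$ with $(w_S,t_S)\in\mathcal E$.

Let $\tilde p_\omega$ be the scenario probabilities, and define

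$$\lambda_y(w,t)=t-\sum_\omega\tilde p_\omega\big(c_\omega^{\mathsf T}O\xi^y(\omega)+b_\omega\big).$$

This affine function is nonnegative on $\mathcal E$. Indeed, the sum is at most $\tilde{\mathbb E}[h_w(O\xi^y)]$, which is at most $U(h_w)\le t$ because $U$ is safe. By (6),

$$\varphi(y_S)=\lambda_y(w_S,t_S)+\Big[\Psi(\ell)-\frac\eta2-t_S+e_{R_S}(\chi(\Gamma_y))\Big].\tag{11}$$

As a function of $\chi$, the bracket is affine and at least $\eta/4$ on the whole cube $\{0,1\}^{\mathcal I}$. It is thus a nonnegative combination of the functions $1$, $\chi_T$ and $1-\chi_T$, with coefficients that do not depend on $y$. The matrix of brackets consequently has psd rank at most $2m+1$. By Lemma 2, the rows of $(\varphi(y_S))$ covered by $O$ form a matrix of psd rank at most $s+2m+2$.

*Step 4: covering all rows.* A uniformly random $O$ covers a given $S$ with probability $\mu$. There are at most $n^\nu<e^{3\nu^2}$ sets $S$. By a union bound, some collection of $\lceil3\nu^2/\mu\rceil$ orthogonal matrices covers them all. It follows that

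$$\operatorname{rank}_{\rm psd}\big(\varphi(y_S)\big)\le\frac{4\nu^2}{\mu}(s+2m+2)\le\frac{20\,\nu^2ms}{\mu}.\tag{12}$$

Equation (11) also shows that $\varphi\ge\eta/4$. Moreover, $\varphi\le B:=|\Psi(\ell)|+\eta+\sum_{j=0}^J|\theta_j|$. By (10), Theorem 1 applies to $\varphi/B$ with $\tau=\eta/(8B)$. Since $n=8^\nu$, $\|D\|_\infty\le2^\nu$ and $c_1\nu\le d\le\nu$, it gives

$$\operatorname{rank}_{\rm psd}\big(\varphi(y_S)\big)\ge2^{\nu d/4-2\nu}\ge\exp(c_2\nu^2)$$

for large $\nu$ and a constant $c_2>0$. Comparing with (12), we find $\mu\le20\,\nu^2ms\exp(-c_2\nu^2)$. The theorem follows because $\nu^2$ is of order $(\ln m)^{4/3}$. □

**Remark 1.** The hypothesis $\epsilon>0$ cannot be dropped. Let $U(h_w)$ be the infimum of the standard Gaussian expectation of a polynomial $P$ of degree at most four, subject to each $P(\xi)-c_k^{\mathsf T}\xi-b_k$ being a sum of squares. This value depends only on $h_w$, since every affine minorant of $h_w$ is a convex combination of its pieces minus a nonnegative constant. The bound is safe for $\mathcal N_m(4,0)$ and has size $O(Km^2)$. The choice $P=(v^{\mathsf T}\xi)^4/256$ gives $U((v^{\mathsf T}\xi-3)^+)\le3/256$ for every unit vector $v$. Exactly known fourth moments can thus be exploited by a small formulation.

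**Remark 2.** The expected loss of one given portfolio is easy to bound, because that is a univariate problem. Theorem 2 concerns models that, like (2), accept general piecewise linear costs with coefficients that are free to depend on the decision. It does not cover methods designed only for single portfolios, such as the projection method of Popescu (2007), or algorithms other than semidefinite formulations. Nor does it cover sets that contain no $\mathcal N_m(p,\epsilon)$ with $p$ and $\epsilon$ fixed. We do not know whether the exponent $4/3$ is optimal.

## 4. Application to the Design of Distributional Sets

### 4.1. The Least Conservative Tractable Family

Theorem 2 is a statement about high dimension. It reaches every fixed dimension when the same modeling assumptions apply to a vector and to its projections. Call a family $(\mathcal D^m)$ *closed under projection* if the law of $V^{\mathsf T}\xi$ lies in $\mathcal D^r$ whenever the law of $\xi$ lies in $\mathcal D^m$ and $V\in\mathbb R^{m\times r}$ is a frame.

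**Corollary 1.** *Let $(\mathcal D^m)$ be semidefinite tractable and closed under projection. Suppose that $\mathcal D^m\supseteq\mathcal N_m(p,\epsilon)$ for all $m$, with $p$ and $\epsilon>0$ fixed. Then, for every $r$ and every convex $\ell:\mathbb R^r\to\mathbb R$,*

$$\sup_{F\in\mathcal D^r}\mathbb E_F[\ell]\ \ge\ \sup_{F\in\mathcal D_1^r(0,1)}\mathbb E_F[\ell].$$

*Proof:* First let $\ell$ be piecewise linear, and let $\eta>0$. For large $m$, Theorem 2 provides a frame $V$ such that the worst case expectation of $\ell(V^{\mathsf T}\xi)$ over $\mathcal D^m$ exceeds $\Psi(\ell)-\eta$. Closure under projection transfers this inequality to $\mathcal D^r$, and we let $\eta\to0$. A general convex $\ell$ is an increasing limit of convex piecewise linear functions, so monotone convergence finishes the proof. □

The family $\mathcal D_1^m(0,1)$ itself satisfies all three hypotheses. For convex costs, it is therefore the least conservative family that does.

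### 4.2. Dispersion Constraints in Every Direction

The matrix inequality in $\mathcal D_1^m$ says that $\mathbb E[\phi(v^{\mathsf T}\xi)]\le1$ for every unit vector $v$, with $\phi(z)=z^2/\gamma_2$. We now ask which other functions could replace or accompany this one.

Let $\Phi$ be a family of convex functions on $\mathbb R$, not all zero, with $\phi(0)=0$ and a common bound $0\le\phi(z)\le A(1+|z|^q)$. Define

$$\mathcal D^m(\Phi,\gamma_1)=\big\{F:\ \|\mathbb E[\xi]\|^2\le\gamma_1,\ \ \mathbb E[\phi(v^{\mathsf T}\xi)]\le1\ \ \forall\,\phi\in\Phi,\ \|v\|=1\big\}.$$

**Theorem 3.** *Let $\Phi$ be as above. Suppose that $\gamma_1=0$, or that every $\phi\in\Phi$ is even. The family $\mathcal D^m(\Phi,\gamma_1)$ is semidefinite tractable if and only if there is a $\gamma_2>0$ such that $\mathcal D^m(\Phi,\gamma_1)=\mathcal D_1^m(\gamma_1,\gamma_2)$ for all $m$.*

*Proof:* Sufficiency follows from (2). For necessity, write $\varrho(z)=\sup_{\phi\in\Phi}\mathbb E[\phi(z)]$. The function $\sigma\mapsto\varrho(\sigma g)$ is finite and convex, vanishes at zero, and is positive for $\sigma>0$. There is thus a $\sigma_*>0$ with $\varrho(\sigma_*g)=1$, and $\varrho(\sigma g)<1$ for $0<\sigma<\sigma_*$.

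Fix such a $\sigma$. By Lemma 1, there are $p$ and $\epsilon>0$, independent of $m$, for which the bound

$$U(h)=\sup_{F\in\mathcal D^m(\Phi,\gamma_1)}\mathbb E_F[h(\xi/\sigma)]$$

is safe for $\mathcal N_m(p,\epsilon)$. It has formulations of polynomial size by assumption. Let $\phi\in\Phi$, and let $\ell$ be a convex piecewise linear minorant of $z\mapsto\phi(\sigma z)$. Then $U(\ell(v^{\mathsf T}\cdot))\le1$ for every unit vector $v$, so Theorem 2 forces $\Psi(\ell)\le1$. We let $\ell$ increase to $\phi(\sigma\,\cdot)$, and then let $\sigma\uparrow\sigma_*$. Monotone convergence and Fatou's lemma give

$$\mathbb E[z]=0,\quad\mathbb E[z^2]\le\sigma_*^2\quad\Longrightarrow\quad\varrho(z)\le1.\tag{13}$$

If every $\phi$ is even, multiplying $z$ by an independent random sign shows that the condition $\mathbb E[z]=0$ can be omitted. Under either hypothesis, $\mathcal D_1^m(\gamma_1,\sigma_*^2)\subseteq\mathcal D^m(\Phi,\gamma_1)$.

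For the reverse inclusion, choose $\phi_n\in\Phi$ with $\mathbb E[\phi_n(\sigma_*g)]\to1$. Along a subsequence, $\phi_n$ converges locally uniformly to a convex function $\phi_*$. Dominated convergence gives $\mathbb E[\phi_*(\sigma_*g)]=1$, and Fatou's lemma gives $\mathbb E[\phi_*(z)]\le\varrho(z)$ for every $z$. By (13), the variable $\sigma_*g$ maximizes $\mathbb E[\phi_*(z)]$ among centered variables of variance $\sigma_*^2$.

Let $\psi$ be bounded, compactly supported and orthogonal to $1,z,z^2$ with respect to Lebesgue measure. Adding a small multiple of $\psi$, of either sign, to the density of $\sigma_*g$ gives another density with the same mean and variance. Hence $\int\phi_*\psi=0$. It follows that $\phi_*$ is a polynomial of degree at most two on every bounded interval, and so on $\mathbb R$.

Since $\phi_*\ge0$ and $\phi_*(0)=0$, we obtain $\phi_*(z)=z^2/\sigma_*^2$. Thus $\varrho(z)\le1$ implies $\mathbb E[z^2]\le\sigma_*^2$, which is the reverse inclusion. □

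### 4.3. Examples

**Example 1. Absolute deviation and semivariance.** Fix $0<B<1$. Add to $\mathcal D_1^m(0,1)$ either the constraints $\mathbb E|v^{\mathsf T}\xi|\le B$ or the constraints $\mathbb E[((v^{\mathsf T}\xi)^+)^2]\le B$, for all unit vectors $v$. Already for $m=1$, neither set has the form $\mathcal D_1^1(0,\gamma_2)$. The first contains three-point laws of variance one but excludes the random sign. The second contains the symmetric laws of variance $\min\{1,2B\}$ but excludes very skewed laws of that variance. By Theorem 3, neither family is semidefinite tractable.

**Example 2. Higher moments.** Fix $q>2$ and $B>\mathbb E|g|^q$. Add to $\mathcal D_1^m(0,1)$ the constraints $\mathbb E|v^{\mathsf T}\xi|^q\le B$ for all unit vectors $v$. By Lemma 1, the resulting sets contain $\mathcal N_m(p,\epsilon)$ for some fixed $p$ and $\epsilon>0$.

For $\ell(z)=(z-\tau)^+$ with $\tau\ge1$, the worst case expectation is at most $B\tau^{1-q}$ in every direction. Scarf's formula, on the other hand, gives

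$$\Psi(\ell)=\frac{\sqrt{1+\tau^2}-\tau}{2}\ge\frac1{5\tau}.$$

Suppose that a safe bound is within a constant factor $\Lambda$ of the worst case expectation for all nonnegative costs. Choose $\tau$ with $\Lambda B\tau^{1-q}\le1/(10\tau)$. Then (8) holds in every direction with $\eta=1/(10\tau)$. By Theorem 2, for large $m$, any formulation of this bound for $\lceil m^C\rceil$ pieces has size at least $\exp(c(\ln m)^{4/3})$. The exponent $q=2$ thus admits an exact formulation of size $O(Km)$, while no exponent $q>2$ admits a safe constant-factor approximation of polynomial size.

## Appendix. Proof of Lemma 2

Let $\mathcal F$ be the set of triples $(w,t,z)$ that are feasible in (1), and choose a point in its relative interior. The kernel of $\mathcal A$ at this point is contained in the kernel of $\mathcal A$ at every point of $\mathcal F$, and hence at every point of its affine hull.

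Let $\mathcal A'$ be the restriction of $\mathcal A$ to the orthogonal complement of this kernel. Within the affine hull, $\mathcal F$ is described by $\mathcal A'\succeq0$, and this inequality is strictly feasible. Semidefinite duality then provides $Y_j\succeq0$ and $y_j\ge0$ such that

$$\lambda_j=\operatorname{tr}(Y_j\mathcal A')+y_j\quad\text{on }\mathcal F.$$

If the complement is trivial, $\mathcal F$ is an affine space and $\lambda_j$ is constant on it, so the same identity holds.

Lift each $e_i$ to a point $\hat e_i\in\mathcal F$. The matrices $\operatorname{diag}(\mathcal A'(\hat e_i),1)$ and $\operatorname{diag}(Y_j,y_j)$ give a factorization of size at most $s+1$. □
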